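\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{noitemsep,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\GR}{\mathrm{GNN}[\R]}
\newcommand{\GF}{\mathrm{GNN[F]}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\AG}{\mathsf{AG}\,}

\title{Converging graph neural networks and MSO}
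\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We compare recurrent graph neural networks over reals and over floats when the answer of a node is read from the limit of its run. We work with possibly infinite graphs in which each node has finitely many successors. In restriction to monadic second-order logic MSO, we prove that reals and floats are equally expressive for converging networks, and we give an effective logical characterization of their common power. Forgetful networks with floats express exactly the same $\mu$-calculus properties over finite graphs. In contrast, if only accepted nodes must reach a fixed point, then reals are strictly stronger than floats inside MSO.
\end{abstract}

\section{Introduction}

A recurrent graph neural network (GNN) keeps a feature vector at each node of a graph and recomputes it in every round, using the vectors of the node's successors. The entries may be real numbers ($\GR$) or floating-point numbers ($\GF$). In the second case each node is a finite-state machine. Ahvonen, Heiman, Kuusisto and Lutz \cite{AHKL} proved that the difference disappears for node properties definable in monadic second-order logic (MSO). Their theorem concerns reachability acceptance, where one visit to an accepting vector settles the matter. Ahvonen, Heiman and Kuusisto \cite{AHK} went on to consider acceptance by reaching a fixed point, where a node may revise its answer.

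In this paper, we determine whether the collapse of reals to floats survives this change. As in \cite{AHK}, models may be infinite. The answer depends on which nodes have to settle.
\begin{itemize}
\item If all nodes have to settle, then the collapse holds (Theorem~\ref{thm:main}). Every MSO-property that a $\GR$ decides in the limit is decided by a $\GF$ in which every node reaches an exact fixed point. These are the properties that, together with their complements, can be defined by a least fixed point on top of a greatest fixed point. It is decidable whether a formula of the graded $\mu$-calculus defines such a property.
\item If only accepted nodes have to settle, then the collapse fails (Theorem~\ref{thm:sep}). The CTL-property $\EF\AG q$ is expressible with reals and not with floats.
\end{itemize}
Both results have counterparts over finite graphs for the forgetful networks used in \cite{AHK}. To our knowledge, they are the first collapse theorem for converging networks in this setting and the first separation of these two recurrent models inside MSO.

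Theorem 3.5 of \cite{AHK} states that every MSO-formula is evaluated on all trees by a converging automaton of a special kind, called carefree. Theorem 3.7 there deduces that, within MSO, carefree $\GF$s match $\GR$s under fixed point acceptance. Our separation shows that neither statement holds as written, and that the second fails even over finite graphs. Proposition~\ref{prop:carefree} gives the exact power of converging carefree automata. The theorem of \cite{AHKL} is not affected.

Pflueger, Tena Cucala and Kostylev \cite{PTK} studied GNNs whose classification stabilizes. Bollen et al.\ \cite{BVVV} expressed the graded $\mu$-calculus on finite graphs with unbounded counters; see \cite{KL} for a survey. Bonet \cite{Bonet} characterized a class of converging networks with set-based aggregation by Boolean combinations of reachability and safety properties, and proved a barrier for $\mathsf{EF\,EG}\,p$ under his regularity and admissibility assumptions. Quasi-acyclic and forgetful distributed automata come from \cite{Reiter,KR}. Our main external tool is a theorem of Cavallari, Michalewski and Skrzypczak \cite{CMS} on the second level of the Borel hierarchy; an algebraic treatment of the class $\Delta^0_2$ is given in \cite{BCPS}.

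\section{Preliminaries}

We write $\cM(S)$ for the set of finite multisets over $S$. For $m\in\cM(S)$, the multiset $m_{|k}$ is obtained by lowering all multiplicities above $k$ to $k$. Bounds $k$ are always positive. We fix a finite set $\Pi$ of proposition symbols and call its subsets \textbf{labels}.

A \textbf{model} is a Kripke model $M=(W,R,V)$, finite or infinite, in which each node has finitely many successors. A \textbf{node property} is a class of pointed models $(M,w)$. \textbf{Trees} are rooted, unordered and finitely branching models, taken up to isomorphism and pointed at the root. We write $a(T_1,\dots,T_n)$ for the tree with root label $a$ and immediate subtrees $T_1,\dots,T_n$. The \textbf{$t$-prefix} of a tree consists of its nodes of depth at most $t$, and $T\sim_tT'$ means that $T$ and $T'$ have the same $t$-prefix.

The \textbf{unravelling} of $(M,w)$ is the tree of finite walks from $w$. A node property is \textbf{invariant} if membership depends only on the unravelling. We identify an invariant property with its set of trees. A tree is \textbf{regular} if it has finitely many non-isomorphic subtrees. The regular trees are exactly the unravellings of finite models.

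\subsection{Graph neural networks and distributed automata}

We use the definitions of \cite{AHK}. A $\GR$ consists of a map $\pi$ from labels to $\R^d$, functions $\mathrm{AGG}\colon\cM(\R^d)\to\R^d$ and $\mathrm{COM}\colon\R^d\times\R^d\to\R^d$, and a set $F\subseteq\R^d$ of accepting vectors. Its \textbf{run} at $w$ is the sequence given by $x^0_w=\pi(V(w))$ and
\[
x^{t+1}_w=\mathrm{COM}\bigl(x^t_w,\mathrm{AGG}(\ms{x^t_v\mid (w,v)\in R})\bigr).
\]
A $\GF$ is defined in the same way over a finite system of floating-point numbers, and it has a bound $k$ such that $\mathrm{AGG}(m)=\mathrm{AGG}(m_{|k})$ for all $m$.

A \textbf{finite counting message passing automaton} (FCMPA) is a tuple $\cA=(Q,\pi,(\delta_a)_a,F)$ with $Q$ finite and $F\subseteq Q$. A node with label $a$ starts in the state $\pi(a)$. In each round it applies $\delta_a\colon Q\times\cM(Q)\to Q$ to its own state and the states of its successors. The automaton is
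\begin{itemize}
\item \textbf{bounded} if there is a $k$ such that always $\delta_a(s,m)=\delta_a(s,m_{|k})$,
\item \textbf{forgetful} if no $\delta_a$ depends on its first argument, which we then omit,
\item \textbf{quasi-acyclic} if no node ever returns to a state that it has left, and
\item \textbf{carefree} if it is forgetful and quasi-acyclic.
\end{itemize}
The last three terms also apply to GNNs that store the label in the feature vector.

Every $\GF$ is a bounded FCMPA. Conversely, a $\GF$ simulates a bounded FCMPA round by round: encode the label and the state as a one-hot vector, let $\mathrm{AGG}$ count such vectors up to $k$, and let $\mathrm{COM}$ apply $\delta_a$. We therefore treat the two as the same, and as special cases of $\GR$s. In all these models, the state of a node in round $t$ depends only on the $t$-prefix of its unravelling.

\subsection{Logics}

A node property is \textbf{MSO-definable} if it is defined by an MSO-formula $\varphi(x)$ over $R$ and $\Pi$. The formula $\Diamond_{\ge k}\theta$ says that at least $k$ successors satisfy $\theta$, and $\Box_{<k}\theta$ says that fewer than $k$ successors falsify $\theta$. As in CTL, $\EF\theta$ and $\AG\theta$ say that $\theta$ holds at some, respectively every, reachable node.

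A \textbf{$\mu\nu$-program} has disjoint finite sets $\cX$ and $\cZ$ of variables, some of which are \textbf{appointed}, and one equation $Y=\psi_Y$ for each variable $Y$. The body $\psi_Y$ is a positive Boolean combination of literals over $\Pi$ and of formulae $\Diamond_{\ge k}\theta$ and $\Box_{<k}\theta$, where $k\in\N$ and $\theta$ is a disjunction of variables. Empty conjunctions and disjunctions are allowed. The bodies of variables in $\cZ$ may only use variables in $\cZ$.

The variables in $\cZ$ are interpreted by the greatest solution of their equations. After that, the variables in $\cX$ are interpreted by the least solution of theirs. The program defines the class of nodes at which some appointed variable holds. If $\cX=\emptyset$, we speak of a \textbf{$\nu$-program}. For example,
\[
Z=q\land\Box_{<1}Z,\qquad X=(q\land\Box_{<1}Z)\lor\Diamond_{\ge1}X,
\]
with $Z\in\cZ$ and $X\in\cX$ appointed, defines $\EF\AG q$.

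Programs belong to the alternation-free graded $\mu$-calculus, so they define invariant and MSO-definable properties. The \textbf{stages} of $\cZ$ are obtained by iterating its equations from the full sets. The stages of $\cX$ are obtained by iterating from the empty sets, with $\cZ$ at its final value. Since nodes have finitely many successors, both solutions are the limits of their finite stages.

\subsection{Notions on acceptance}

A network \textbf{fixed point accepts} a pointed model if its run there is eventually constant with a value in $F$. It is \textbf{converging} if its run is eventually constant at every node of every model. It \textbf{decides $P$ in the limit} if for every pointed model $(M,w)$ and all sufficiently large $t$,
\[
x^t_w\in F\iff (M,w)\in P.
\]
Here the vectors themselves need not converge. A converging network that decides $P$ in the limit fixed point accepts $P$ and fixed point rejects its complement, in the terminology of \cite{AHK}.

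\section{Reals and floats coincide for converging networks}

The main theorem is the following.

\begin{theorem}\label{thm:main}
For an MSO-definable node property $P$, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item Some $\GR$ decides $P$ in the limit.
\item Some converging forgetful $\GF$ decides $P$ in the limit.
\item Both $P$ and its complement are defined by $\mu\nu$-programs.
\item $P$ is invariant, and some forgetful $\GF$ decides $P$ in the limit on all finite models.
\end{enumerate}
In particular, converging $\GR$s and converging $\GF$s have the same expressive power in restriction to MSO. Given a formula of the graded $\mu$-calculus, it is decidable whether these conditions hold.
\end{theorem}

\subsection{An informal strategy}

Deciding a property in the limit is a topological restriction. For binary trees, the theorem of \cite{CMS} turns this restriction into a tree automaton. We transfer that automaton to unordered trees of unbounded degree and read it as a $\mu\nu$-program.

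The main step is to evaluate two complementary programs with finitely many states. Evaluating them directly does not work, since a variable in $\cZ$ may be refuted after the variables in $\cX$ have relied on it. We start instead from the power set construction behind the omnipresent acceptance of \cite{AHK}, where a node keeps the types of all trees that extend what it has seen. That automaton need not commit to an answer: it can never exclude a violation of $\AG q$ beyond its horizon. Our automaton keeps only the types that satisfy a \emph{maximal} set of variables from $\cZ$. We show that this local rule eventually leaves exactly the true type.

Finally, we show that an error of a forgetful automaton on an infinite tree can be folded into an error on a finite model.

\subsection{Notions on tree automata}

A \textbf{tree automaton} has a finite set $S$ of states, a set of initial states, a priority in $\N$ for each state, and an arbitrary set $\Delta(s,a)\subseteq\cM(S)$ for each state $s$ and label $a$. A \textbf{run} on a tree assigns a state $\rho(v)$ to each node $v$ so that
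\[
\ms{\rho(u)\mid u\text{ is a child of }v}\in\Delta(\rho(v),V(v)).
\]
The run is \textbf{accepting} if the root has an initial state and, on every infinite branch, the largest priority that occurs infinitely often is even. The automaton is \textbf{$k$-bounded} if membership of $m$ in each $\Delta(s,a)$ depends only on $m_{|k}$. It is \textbf{two-phase} if all priorities are $1$ or $2$, and transitions from states of priority $2$ use only states of priority $2$.

\begin{fact}[\cite{Wal}; see also \cite{JL,CFVZ}]\label{fact:mso}
Every MSO-definable set of trees is recognized by a bounded tree automaton.
\end{fact}

A \textbf{code} of a tree is a labelled complete binary tree obtained as follows. Order the children of each node, put the first child of a node to its left and the next sibling to its right, and fill all unused positions with a blank symbol. For a set $L$ of trees, $\code(L)$ is the set of all codes of its members, under all orders. If $L$ is MSO-definable, then so is $\code(L)$, effectively. Binary trees carry the product topology, and a $G_\delta$ set is a countable intersection of open sets.

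\begin{fact}[\cite{CMS}]\label{fact:cms}
It is decidable whether an MSO-definable set $K$ of labelled complete binary trees is $G_\delta$. If it is, then the complement of $K$ is recognized by a nondeterministic parity automaton whose priorities lie in $\{1,2,3\}$ and never decrease along transitions.
\end{fact}

In the terms of \cite{CMS}, the set $K$ has a weak alternating automaton of index $(0,2)$. Its dual has index $(1,3)$, and weak automata of that index can be made nondeterministic.

\subsection{Auxiliary results}

The next three lemmas lead from topology to programs. We write $\overline L$ for the set of trees outside $L$.

\begin{lemma}\label{lem:twophase}
If $L$ is MSO-definable and $\code(\overline L)$ is $G_\delta$, then $L$ is recognized by a two-phase tree automaton.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:cms} to $\code(\overline L)$. The resulting automaton accepts a code of $T$ if and only if $T\in L$. We delete its states of priority $3$, which occur in no accepting run. We write its transitions as (state, letter, left state, right state), and call a state \emph{final} if the all-blank tree is accepted from it.

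The new automaton has states $(a,s)$, where $a$ is a label and $s$ is an old state, whose priority it inherits. Intuitively, $s$ is the state at the beginning of the list of children. The state $(a,s)$ has transitions only for the label $a$. A multiset belongs to $\Delta((a,s),a)$ if it can be listed as $(a_1,s_1),\dots,(a_n,s_n)$ so that there are old transitions $(r_i,a_i,s_i,r_{i+1})$ for $1\le i\le n$, with $r_1=s$ and $r_{n+1}$ final. The state $(a,s)$ is initial if there is an old transition $(r,a,s,r')$ with $r$ initial and $r'$ final. This automaton is two-phase.

Lists of children are finite. Hence each branch of a code of $T$ either enters an all-blank subtree or follows an infinite branch of $T$. It follows that the new automaton accepts $T$ if and only if the old one accepts some code of $T$.
\end{proof}

This automaton need not be bounded, since it may for instance count children modulo a number. The next lemma removes such counting.

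\begin{lemma}\label{lem:bounded}
If an MSO-definable set $L$ is recognized by a two-phase tree automaton, then it is recognized by a bounded one.
\end{lemma}

\begin{proof}
Let $\cB$ be the given automaton, with transitions $\Delta$. By Fact~\ref{fact:mso}, the set $\overline L$ is recognized by a $k$-bounded automaton $\cC$, say with $c$ states. Put $K=kc$. Let $\cB'$ be $\cB$ with the transitions
\[
\Delta'(s,a)=\{m\mid m_{|K}=m'_{|K}\text{ for some }m'\in\Delta(s,a)\}.
\]
Then $\cB'$ is bounded and two-phase, and it accepts every tree in $L$. Suppose that it has an accepting run $\rho$ on a tree $T\notin L$. Let $\sigma$ be an accepting run of $\cC$ on $T$. We build a tree accepted by both $\cB$ and $\cC$, which is a contradiction.

Consider a node $v$, and let $m$ be the multiset of $\rho$-states of its children. Choose $m'\in\Delta(\rho(v),V(v))$ with $m'_{|K}=m_{|K}$. We make a list of children of $v$, possibly with repetitions, treating each state $s$ of $\cB$ separately.
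\begin{itemize}
\item If $m(s)<K$, then $m'(s)=m(s)$. We list each child with $\rho$-state $s$ once.
\item Otherwise $m(s),m'(s)\ge K$. For each state $r$ of $\cC$, let $n_r$ be the number of children with $\rho$-state $s$ and $\sigma$-state $r$, and list $\min(k,n_r)$ of them. This gives at most $K$ entries. Some $r$ has $n_r\ge k$, and we repeat one of its children until there are $m'(s)$ entries.
\end{itemize}
The $\rho$-states in the list form $m'$. The $\sigma$-states in the list agree up to $k$ with those of the children of $v$.

Build $T'$ from the root downwards, giving each copy of a node $v$ one new child for each entry in the list of $v$. Then $\rho$ induces a run of $\cB$ on $T'$, and $\sigma$ induces a run of $\cC$. Both are accepting, because every infinite branch of $T'$ is a copy of a branch of $T$.
\end{proof}

The last step is a version of the standard translation from automata to the graded $\mu$-calculus \cite{JL}.

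\begin{lemma}\label{lem:program}
Every bounded two-phase tree automaton is equivalent over trees to a $\mu\nu$-program. If all its priorities are $2$, it is equivalent to a $\nu$-program.
\end{lemma}

\begin{proof}
Let $k$ be the bound. The variables are the states: those of priority $1$ form $\cX$, those of priority $2$ form $\cZ$, and the initial ones are appointed. The body of $s$ should say that one can pick a true variable at each child so that the resulting multiset lies in $\Delta(s,a)$, where $a$ is the current label.

Let $m=\ms{s_1,\dots,s_n}$ have all multiplicities at most $k$, and let $D$ be the set of states of multiplicity exactly $k$. A multiset truncates to $m$ if and only if it arises from $m$ by adding members of $D$. Call a child \emph{exceptional} if no member of $D$ holds at it, and join each $j\in\{1,\dots,n\}$ to the children at which $s_j$ holds. We need a matching that covers all indices and all exceptional children. By the Mendelsohn--Dulmage theorem \cite{MD}, one exists if and only if some matching covers the indices and some matching covers the exceptional children. By Hall's theorem, this is expressed by
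\[
\beta_m=\bigwedge_{J\subseteq\{1,\dots,n\}}\Bigl(\Diamond_{\ge|J|}\bigvee_{j\in J}s_j\ \land\ \Box_{<|J|+1}\Bigl(\bigvee D\lor\bigvee_{j\notin J}s_j\Bigr)\Bigr).
\]
The body of $s$ is the disjunction of the formulae ``the label is $a$ and $\beta_m$ holds'', over all $a$ and all such $m\in\Delta(s,a)$.

In the greatest solution, $s\in\cZ$ holds at $v$ if and only if the subtree at $v$ has a run starting in $s$. By induction on $d$, a variable $s\in\cX$ holds at $v$ in stage $d$ if and only if there is such a run in which priority $1$ occurs only at distance less than $d$ from $v$. By K\H{o}nig's lemma, a run of a two-phase automaton satisfies the parity condition exactly when such a $d$ exists.
\end{proof}

\subsection{Expressing programs with converging automata}

In this subsection, assume that $P$ and its complement are defined by $\mu\nu$-programs. We merge them into one system by making their variables disjoint. Let $k\ge1$ bound the numbers in its modalities. For a tree $T$, let $z(T)\subseteq\cZ$ be the set of variables from $\cZ$ that hold at the root.

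Write $T\approx_0T'$ if the two trees have the same root label and $z(T)=z(T')$. Write $T\approx_{d+1}T'$ if they have the same root label and their immediate subtrees can be paired off by $\approx_d$. We use three observations.
\begin{enumerate}[label=(Z\arabic*)]
\item The set $z(a(T_1,\dots,T_n))$ is determined by $a$ and the sets $z(T_i)$, and it is monotone in these sets.
\item For each $T$ there is a $t$ such that $T'\sim_tT$ implies $z(T')\subseteq z(T)$.
\item For each $T$ there is a $d$ such that $T'\approx_dT$ implies $T'\in P\Leftrightarrow T\in P$.
\end{enumerate}
Here (Z1) follows from the form of the bodies. For (Z2), every variable in $\cZ\setminus z(T)$ fails at the root in some finite stage $t$, and that stage depends only on the $t$-prefix. For (Z3), an appointed variable of one of the two programs holds at the root of $T$. If it is in $\cZ$, take $d=0$. Otherwise it holds in some stage $d$ of $\cX$, and $\approx_d$ preserves that stage by induction on $d$.

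A \textbf{context} $C$ is a tree with a distinguished leaf, possibly the root, and $C[T]$ is obtained by replacing that leaf with $T$. Write $T\equiv T'$ if $z(T)=z(T')$ and
\[
C[T]\in P\iff C[T']\in P\qquad\text{for all contexts }C.
\]
The class $[T]$ is the \textbf{type} of $T$, and $H$ is the set of all types. A type $h$ determines the set $z(h)$ and membership in $P$.

\begin{lemma}\label{lem:types}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The set $H$ is finite. For each label $a$ there is a map $f_a\colon\cM(H)\to H$ such that $f_a(m)=f_a(m_{|k})$ and
$[a(T_1,\dots,T_n)]=f_a(\ms{[T_1],\dots,[T_n]})$.
\item For each $T$ there is a $d$ such that $T'\approx_dT$ implies $T'\equiv T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha(T)$ be the set of all variables that hold at the root. It is determined by the root label and the multiset of $\alpha$-values of the immediate subtrees, truncated at $k$. So $\alpha(T)=\alpha(T')$ implies $T\equiv T'$, and $H$ is finite. By (Z1) and since contexts compose, replacing one immediate subtree by an equivalent one preserves the type. Thus $f_a$ is well defined. To see that $f_a(m)=f_a(m_{|k})$, represent each type by one fixed tree. The trees built from $m$ and $m_{|k}$ then have the same $\alpha$-value.

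(b) For each pair of distinct types with the same $z$-value, fix a context that separates them. Choose $d$ so that (Z3) holds for $C[T]$ for each of these finitely many contexts $C$. By (Z1), the relation $\approx_{d+1}$ refines $\approx_d$, and $T'\approx_dT$ implies $C[T']\approx_dC[T]$. So if $T'\approx_dT$, then $z(T')=z(T)$ and none of the fixed contexts separates $T'$ from $T$. Hence $T'\equiv T$.
\end{proof}

We can now construct the automaton.

\begin{lemma}\label{lem:converge}
There is a forgetful bounded FCMPA whose state at the root of every tree $T$ is eventually $\{[T]\}$. It is converging and decides $P$ in the limit.
\end{lemma}

\begin{proof}
For a nonempty set $S\subseteq H$, put
\[
\best S=\{h\in S\mid\text{no }h'\in S\text{ has }z(h')\supsetneq z(h)\}.
\]
The states are the nonempty subsets of $H$. A state is accepting if all its types lie in $P$. We define
\begin{align*}
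\pi(a)&=\best\{[T]\mid T\text{ has root label }a\},\\
\delta_a(\ms{S_1,\dots,S_n})&=\best\{f_a(\ms{h_1,\dots,h_n})\mid h_i\in S_i\text{ for all }i\}.
\end{align*}

This automaton is forgetful. To see that it is bounded, suppose that a state $S$ occurs at least $k|H|$ times. Pick one type from each occurrence and truncate the result at $k$. The possible outcomes are exactly the multisets over $S$ whose largest multiplicity is $k$, regardless of the number of occurrences. By Lemma~\ref{lem:types}(a), the number $k|H|$ is therefore a bound.

Let $S_t(T)$ be the state at the root of $T$ in round $t$. We prove three claims.

\smallskip\noindent\emph{Claim 1. Every type in $S_t(T)$ contains a tree $T'\sim_tT$.}
For $t=0$, this follows from the definition of $\pi$. For the induction step, take such trees for the types chosen at the children and join them under the root label.

\smallskip\noindent\emph{Claim 2. Some $h\in S_t(T)$ has $z(h)\supseteq z(T)$.}
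If a set contains such a type, then it still contains one after $\best$ is applied. For $t=0$, the type $[T]$ is available. For the induction step, choose such a type at every child and use the monotonicity in (Z1).

\smallskip\noindent\emph{Claim 3. For all $d$ and $T$, and all sufficiently large $t$, every type in $S_t(T)$ contains a tree $T'\approx_dT$.}
We use induction on $d$. Let $d=0$, and let $t$ be at least the number given by (Z2). By Claim 1, every $h\in S_t(T)$ has $z(h)\subseteq z(T)$. By Claim 2, one of them has $z(h)=z(T)$. By the definition of $\best$, all of them do. The trees from Claim 1 are then as required.

For the step from $d$ to $d+1$, write $T=a(T_1,\dots,T_n)$. As $n$ is finite, for all large $t$ the claim for $d$ holds in round $t$ for every $T_i$. A type in $S_{t+1}(T)$ has the form $f_a(\ms{h_1,\dots,h_n})$, where $h_i$ contains a tree $T_i'\approx_dT_i$. So it contains the tree $a(T'_1,\dots,T'_n)\approx_{d+1}T$.

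\smallskip
By Claim 3 and Lemma~\ref{lem:types}(b), we have $S_t(T)=\{[T]\}$ for all large $t$. The statement for arbitrary models follows by unravelling.
\end{proof}

\subsection{From finite to infinite models}

The last lemma combines positional determinacy with a Ramsey argument, in the manner of the classical proofs that automata accept regular objects. The additional difficulty is to preserve the round-by-round behaviour of a distributed automaton.

\begin{lemma}\label{lem:fold}
Let $P$ be invariant and MSO-definable. If a forgetful FCMPA decides $P$ in the limit on all finite models, then it does so on all models.
\end{lemma}

\begin{proof}
Suppose that the automaton fails on a tree $T$. After complementing $P$ and $F$ if necessary, we have $T\in P$, and some state $s\notin F$ occurs at the root in infinitely many rounds. We construct a regular tree with the same two properties, which contradicts the assumption.

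For a node $v$ of depth $|v|\le t$, let $e_t(v)$ be its state in round $t-|v|$. If $|v|=t$, then $e_t(v)=\pi(V(v))$. If $|v|<t$, then forgetfulness gives
\begin{equation}\label{eq:local}
e_t(v)=\delta_{V(v)}(\ms{e_t(u)\mid u\text{ is a child of }v}).
\end{equation}
By a diagonal argument, there is an infinite sequence of rounds $t$ with root state $s$ along which each $e_t(v)$ is eventually constant, say with value $e(v)$. Then $e$ satisfies \eqref{eq:local} at every node, and its value at the root is $s$. The levels of $T$ are finite, so we can choose $0=t_0<t_1<\cdots$ such that
\begin{equation}\label{eq:cut}
e_{t_{i+1}}(v)=e(v)\qquad\text{whenever }|v|=t_i.
\end{equation}

By Fact~\ref{fact:mso}, take a tree automaton for $P$ and an accepting run $\rho$ on $T$. The \emph{colour} of $v$ is $(V(v),e(v),\rho(v))$. Let $\Theta_i$ be the set of colours at depth $t_i$. Consider the following parity game, with positions $(i,\tau)$ for $\tau\in\Theta_i$. Eve picks a node $v$ of depth $t_i$ and colour $\tau$. Adam picks a descendant $u$ of depth $t_{i+1}$, and loses if there is none. The move carries the largest priority of $\rho$ on the path from $v$ to $u$. Play continues from $i+1$ and the colour of $u$.

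Eve wins from every position, since she can always continue from the node that Adam has just picked. By positional determinacy \cite{EJ,Zie}, she has a strategy $(i,\tau)\mapsto v_{i,\tau}$ that wins from every position. For $i<j$, let $E_{ij}$ be the set of triples $(\tau,p,\tau')$ such that some play following this strategy goes from $(i,\tau)$ to $(j,\tau')$ with largest priority $p$. By Ramsey's theorem, there is an infinite set $J\subseteq\N$ on which both $\Theta_i$ and $E_{ij}$ are constant. Fix $i<j$ in $J$.

Let the \emph{piece} $U_{r,\tau}$ consist of $v_{r,\tau}$ and its descendants down to depth $t_{r+1}$. We build a tree $T'$ from layers of pieces, whose indices are, in order,
\[
0,1,\dots,j-1,\quad i,\dots,j-1,\quad i,\dots,j-1,\quad\dots
\]
The first layer is the piece at the root of $T$. In a piece of index $r$, each node that had depth $t_{r+1}$ in $T$ is replaced by the piece with the next index and the same colour. This is possible because $\Theta_i=\Theta_j$. The tree $T'$ is regular, and it inherits $e$ and the run $\rho$.

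The inherited run is accepting. Indeed, an infinite branch of $T'$ gives triples $(\tau_n,p_n,\tau_{n+1})\in E_{ij}$, one for each repetition of the indices $i,\dots,j-1$. The same triples can be realized between consecutive members of $J$. This yields a play that follows Eve's strategy, so $\limsup p_n$ is even. Hence $T'\in P$.

Finally, let $t$ be a depth at which a layer ends, and evaluate the FCMPA on $T'$ upwards from depth $t$, as in \eqref{eq:local}. By \eqref{eq:cut}, the roots of the pieces in that layer receive their $e$-values. Since $e$ satisfies \eqref{eq:local}, so do all nodes above them. Thus the root of $T'$ is in state $s$ in round $t$, for infinitely many $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the following further condition.
\begin{enumerate}
\item[(5)] $P$ is invariant, and both $\code(P)$ and $\code(\overline P)$ are $G_\delta$.
\end{enumerate}
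Assume (1). Then $P$ is invariant, because runs depend only on unravellings. The set of all codes is $G_\delta$: apart from closed conditions on the placement of blanks, it requires that each list of siblings ends, which is one open condition per position. On this set, the vector of the root in round $t$ is a locally constant function. So the codes for which that vector is in $F$ infinitely often form a $G_\delta$ set. This set is $\code(P)$. The same argument applies to $\overline P$, which gives (5).

Lemmas~\ref{lem:twophase}, \ref{lem:bounded} and \ref{lem:program} show that (5) implies (3). Lemma~\ref{lem:converge} shows that (3) implies (2). Clearly (2) implies (4), and Lemma~\ref{lem:fold} shows that (4) implies (1).

A formula of the graded $\mu$-calculus is invariant and translates effectively into MSO. For such a formula, (5) is decidable by Fact~\ref{fact:cms}.
\end{proof}

\section{Variants of the accepting condition}

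We now examine two changes to Theorem~\ref{thm:main}. First we require convergence only from accepted nodes. Then we require the automaton to be quasi-acyclic.

\subsection{Reals and floats differ under fixed point acceptance}

Let $\Pi=\{q\}$ and $\varphi=\EF\AG q$.

\begin{theorem}\label{thm:sep}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is a carefree $\GR$ that fixed point accepts exactly the pointed models of $\varphi$.
\item No $\GF$ fixed point accepts exactly the pointed models of $\varphi$.
\item For every forgetful $\GF$, there are two finite pointed models with the same run, exactly one of which satisfies $\varphi$.
\end{enumerate}
\end{theorem}

Part (c) rules out every accepting condition that depends only on the run of the node.

A \textbf{comb} $(\ell_0,\ell_1,\dots)$, where $\ell_i\in\N\cup\{\infty\}$, is a tree with an infinite path $w_0,w_1,\dots$ of unlabelled nodes, called the \textbf{spine}. Each $w_i$ has one further child, which starts a \textbf{tooth} of length $\ell_i$. The tooth is a path of $\ell_i$ nodes labelled $q$, followed by an unlabelled leaf if $\ell_i$ is finite. A comb satisfies $\varphi$ if and only if it has an infinite tooth; otherwise we call it \textbf{negative}. A comb is \textbf{simple} if exactly one tooth is infinite and almost all teeth have length $0$. Simple combs are regular, and every prefix of a comb is a prefix of a simple comb.

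Fix an FCMPA with bound $k$. Combs $x_1,\dots,x_n$ \textbf{cover} a comb $y$ if in every round the root of $y$ has the same state as the root of some $x_i$. Suppose that negative combs cover a simple comb $y$. Let $T^-$ consist of an unlabelled root with $k$ copies of each $x_i$ below it, and let $T^+$ have $y$ as one more subtree. In every round, the two roots receive the same multiset up to $k$. So they have the same run, although only $T^+$ satisfies $\varphi$. It therefore suffices to find covers.

\begin{lemma}\label{lem:cover}
Call two simple combs equivalent if the runs at their roots agree from some round on. If there are finitely many equivalence classes, then some simple comb is covered by two negative combs.
\end{lemma}

\begin{proof}
Intuitively, the two combs take turns. One of them imitates the simple comb with a very long tooth. Meanwhile, the other sees its own long tooth end and recovers with the help of a new one further down.

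We start with a Baire category argument. There are a class $E$, a comb $u$ and $n\ge1$ with the following property:
\begin{equation}\label{eq:dense}
\text{for every comb }x\sim_nu\text{ and every }m,\text{ some }y\in E\text{ has }y\sim_mx.
\end{equation}
Otherwise we could go through the classes one at a time, each time extending a prefix of a comb so that no member of the current class has that prefix. The final prefix would belong to no simple comb, which is impossible.

Fix $y\in E$ with $y\sim_nu$. We define combs $y_i\in E$ with $y_i\sim_nu$, and rounds $t_0<t_1<\cdots$, such that the runs of $y_i$ and $y$ agree from round $t_i$ on. Start with $y_0=y_1=y$, $t_0=0$ and $t_1=n$.

Given $y_i$ and $t_{i+1}$, end the infinite tooth of $y_i$ at a depth greater than $t_{i+1}$. This gives a negative comb $x\sim_{t_{i+1}}y_i$. Choose $m\ge t_{i+1}$ so that the teeth of $x$ at $w_0,\dots,w_i$, including their leaves, lie in the $m$-prefix. By \eqref{eq:dense}, there is $y_{i+2}\in E$ with $y_{i+2}\sim_mx$. Choose $t_{i+2}>m$ so that the runs of $y_{i+2}$ and $y$ agree from round $t_{i+2}$ on.

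Since $y_{i+2}\sim_{t_{i+1}}y_i$, the combs with even indices converge to a comb $x_0$, and those with odd indices converge to a comb $x_1$. Moreover, $x_{i\bmod2}\sim_{t_{i+1}}y_i$ for all $i$. By the choice of $m$, every tooth of $x_0$ and $x_1$ is finite. In each round $t$ with $t_i\le t\le t_{i+1}$, the roots of $x_{i\bmod2}$, $y_i$ and $y$ have the same state. So $x_0$ and $x_1$ cover $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(a) A node stores its label, a bit $b$ and a number $d\in\N\cup\{\infty\}$, where $\infty$ is coded by $-1$. Initially $d=0$, and $b=1$ exactly if $q$ holds. In each round, $b$ becomes $1$ if $q$ holds and all successors have $b=1$, and it becomes $0$ otherwise. If the new value of $b$ is $1$, then $d$ becomes $0$. Otherwise $d$ becomes one plus the least $d$-value of a successor, where $\min\emptyset=\infty$. A vector is accepting if $d$ is finite. The network is forgetful. By induction, $b$ never increases and $d$ never decreases, so it is carefree.

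Let $D(v)\in\N\cup\{\infty\}$ be the distance from $v$ to the nearest node satisfying $\AG q$. We show by induction on $n$ that every $v$ satisfies
\[
\min(d_t(v),n)=\min(D(v),n)\qquad\text{for all large }t.
\]
This is trivial for $n=0$. If $v$ satisfies $\AG q$, then $d_t(v)=0=D(v)$ for all $t$. Otherwise $b_t(v)=0$ for all large $t$, and $D(v)$ is one plus the least $D$-value of a successor. The claim for $n+1$ then follows from the claim for $n$ at the finitely many successors. Hence the run at $v$ reaches an accepting fixed point if and only if $D(v)$ is finite.

(b) Such a network would have an eventually constant run on every simple comb. It has finitely many states, so Lemma~\ref{lem:cover} applies. The trees $T^-$ and $T^+$ then give a contradiction.

(c) We find a cover by regular combs, so that $T^-$ and $T^+$ are regular too. We may assume $|Q|\ge2$. Put $N=|Q|!$, so that $f^{j+N}=f^j$ for all maps $f\colon Q\to Q$ and all $j\ge N$.

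By forgetfulness, the first node of a tooth of finite length $\ell$ has a constant state from round $\ell+1$ on. So from round $\ell+2$ on, the spine node carrying this tooth obtains its state by applying a fixed map $g_\ell\colon Q\to Q$ to the previous state of the next spine node. Put $g=g_0$ and $G=g_{3N}\circ g^{4N-1}$. Let $\gamma(r)$ be the state of the root of $(\infty,0,0,\dots)$ in round $r$. Then $\gamma(r+N)=\gamma(r)$ for all $r\ge2N$.

Let $B$ be the sequence consisting of the entry $3N$ followed by $4N-1$ zeros. Consider the combs
\[
y=0^N\,B^N\,\infty\,0^\omega\qquad\text{and}\qquad x_i=0^i\,B^\omega\quad\text{for }i\in\{N,2N,\dots,4N^2\}.
\]
Every $t\ge4N^2+3N$ can be written as $t=i+4N^2j+r$ with such an $i$, with $j\ge1$ and with $2N\le r<3N$. In $x_i$, the subtree at the spine node of depth $i+4N^2j$ has the same $r$-prefix as $(\infty,0,0,\dots)$. So the state of the root of $x_i$ in round $t$ is
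\[
g^iG^{Nj}(\gamma(r))=g^NG^N(\gamma(t-N-4N^2)),
\]
which is the state of the root of $y$. The earlier rounds are covered by the comb obtained from $y$ by replacing $\infty$ with $4N^2+3N$.
\end{proof}

Lemma~\ref{lem:cover} also applies to every $\GF$ that converges on finite models. Such a network cannot express $\varphi$ over all models under any accepting condition on runs.

\subsection{Carefree automata}

Finally, we determine for which formulae the conclusion of \cite[Theorem~3.5]{AHK} holds.

\begin{proposition}\label{prop:carefree}
An MSO-definable property $P$ is decided in the limit by a carefree bounded FCMPA if and only if it is a Boolean combination of properties defined by $\nu$-programs.
\end{proposition}

\begin{proof}
Given finitely many $\nu$-programs, let the state of a node in round $t$ be the set of variables that hold there in stage $t$. This automaton is forgetful and bounded. Its states decrease to their true values, so it is carefree and can decide any Boolean combination in the limit.

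For the converse, let $\cl(L)$ be the set of trees all of whose prefixes are prefixes of trees in $L$. If $L$ is MSO-definable, then $\cl(L)$ is defined by a $\nu$-program. Indeed, take a bounded tree automaton for $L$, delete the states from which no tree is accepted, and give priority $2$ to the rest. By K\H{o}nig's lemma the result recognizes $\cl(L)$, and Lemma~\ref{lem:program} applies.

Put $L_0=\cl(P)$. Let $L_{i+1}=\cl(L_i\setminus P)$ for even $i$, and $L_{i+1}=\cl(L_i\cap P)$ for odd $i$. These sets decrease, and each is defined by a $\nu$-program. Suppose that a quasi-acyclic automaton with $n$ states decides $P$ in the limit, and that $L_n\neq\emptyset$. Take a tree from the set whose closure is $L_n$, and wait for a round $t$ in which the root gives the correct answer. This tree lies in $L_{n-1}$, so it shares its $t$-prefix with a tree from the set whose closure is $L_{n-1}$. That tree has the opposite answer. Continuing down to $L_0$, we obtain a run in which the answer changes $n$ times. But a quasi-acyclic automaton changes state at most $n-1$ times. Hence $L_n=\emptyset$, and $P$ is the union of the sets $L_i\setminus L_{i+1}$ over even $i<n$.
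\end{proof}

This class is strictly smaller than the class in Theorem~\ref{thm:main}. The property $\Diamond_{\ge1}(\EF p\land\neg\EF q)$ is decided in the limit by propagating $p$ and $q$. Now take a root with $n$ infinite unlabelled paths below it. For each path in turn, place first $p$ and then $q$ on it, each time beyond the horizon of a round in which the answer was correct. This forces $2n$ changes of the answer, so no quasi-acyclic FCMPA decides the property in the limit.

\section{Conclusion}

Within MSO, floats suffice for every property that a recurrent GNN decides in the limit, and the resulting class has an effective logical characterization. If only accepted nodes have to converge, then reals are strictly stronger.

Two questions remain open. Our results over finite graphs concern forgetful networks, so we do not settle whether unrestricted $\GF$s with fixed point acceptance express the whole graded $\mu$-calculus on finite directed graphs. We also do not know whether a $\GF$ that keeps oscillating on finite graphs can express $\EF\AG q$ over all models under some other accepting condition.

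\end{document}
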